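\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{{\mathbb R}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nat}{{\mathbb N}}
\newcommand{\Exp}{\mathbb E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\sloppy
\title[Borel compounding and infinite divisibility]{On Borel compounding and infinite divisibility of weighted generalized Poisson distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $\theta>0$ and $0<\lambda<1$ consider the distribution on $\nat_0$ proportional to $(\theta+\lambda n)^{n+k-1}e^{-\lambda n}/n!$. Finner, Kern and Scheer represented it, for positive integers $k$, as a compound distribution with Borel summands of parameter $\lambda$. We show that for real $k$ such a representation exists if and only if $k\geq0$, and we give the law of the number of summands explicitly. For $k<0$ Borel summands of sufficiently small parameter are still possible. The distribution is infinitely divisible for all $k\leq1$. For $k\geq2$ it is infinitely divisible if and only if $\theta/\lambda\geq a_k$, with an explicit threshold satisfying $a_k/k\to0.782\ldots$. This answers two questions of Finner, Kern and Scheer for all integers $k$. For $1<k<2$ our necessary and sufficient conditions for infinite divisibility do not coincide.
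\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

A random variable $Y$ has the Borel distribution of parameter $\mu\in(0,1]$ if
$$P\{Y=n\}=\frac{(\mu n)^{n-1}}{n!}\,e^{-\mu n}\quad\text{ for }n\in\nat.$$
This is the size of a cascade of insurance claims which starts from one claim, and in which every claim triggers a Poisson number of new ones with mean $\mu$. We call a distribution a Borel$(\mu)$ compound if it is the law of $Y_1+\cdots+Y_N$, where the $Y_j$ are independent copies of $Y$ and the number $N\in\nat_0$ of initial claims is independent of them.

Our subject is the family
\begin{equation}\label{pk}
p_k(n)=\frac1{S(k,\theta,\lambda)}\,\frac{(\theta+\lambda n)^{n+k-1}}{n!}\,e^{-(\theta+\lambda n)}\quad\text{ for }n\in\nat_0,
\end{equation}
where $S(k,\theta,\lambda)$ is the normalizing constant. Unless stated otherwise, $k\in\rr$, $\theta>0$ and $\lambda\in(0,1)$. The member $p_0$ is the generalized Poisson distribution (GPD) of Consul and Jain \cite{CJ}, and $p_1$ is Jain's linear function Poisson distribution \cite{Jain}. Joe and Zhu \cite{JZ} showed that the GPD is a Poisson mixture, and Pakes \cite{Pak} showed that it is a generalized negative binomial convolution.

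Finner, Kern and Scheer \cite[Theorem 3.8]{FKS} proved that $p_k$ is a Borel$(\lambda)$ compound for every $k\in\nat$. In their representation $N$ follows a mixture of shifted Delaporte distributions, whose weights come from a recursion in $k$. They left two questions open. The first is whether a representation with Borel summands can exist for negative integers $k$; they excluded a Borel$(\lambda)$ representation for $k=-1$ and small $\theta$ \cite[Remark 3.11]{FKS}. The second is whether $p_k$ is infinitely divisible for integers $k\notin\{0,1\}$ \cite[Section 3.5]{FKS}. We know of no later answer to either question.

We extend their theorem to its exact range and answer both questions. The distribution $p_k$ is a Borel$(\mu)$ compound precisely for $\mu$ in a nonempty interval $(0,\mu_*]$ with $\mu_*\leq\lambda$, and $\mu_*=\lambda$ if and only if $k\geq0$. It is infinitely divisible whenever $k\leq1$. For real $k\geq2$ it is infinitely divisible if and only if $\theta/\lambda\geq a_k$, where for instance
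$$a_2\approx0.218,\qquad a_3\approx0.754,\qquad a_4\approx1.369.$$
For $1<k<2$ we obtain only partial results on infinite divisibility. We also show that the theorem of Pakes extends to $p_k$ exactly when $\theta\geq k\lambda$.

The threshold $a_k$ is the point at which a zero of the generating function leaves the disc of convergence. That such a zero prevents infinite divisibility is classical. The main work is to show that for $k\geq2$ nothing else does. For this we locate all zeros in a slit plane and bound the argument of the generating function along the slit. Representing a function through its boundary argument is a standard tool in this area; see Bondesson \cite{Bon92} and, for sequences, Kwa\'snicki and Wszo{\l}a \cite{KW}. For special parameters our generating functions are derivatives of the tree function and its relatives, which are studied in \cite{JV,KJ,KJC}.

Section 2 collects properties of the generating function. Section 3 treats representations with Borel summands. Section 4 treats infinite divisibility and closes with an overview of the results. A contour integral calculation is deferred to the Appendix.

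\section{The generating function}

Throughout we write $a=\theta/\lambda$, $c=\lambda e^{-\lambda}$ and
$$F_k(x)=F_k(x;a)=\sum_{n=0}^\infty\frac{(n+a)^{n+k-1}}{n!}\,x^n.$$
The coefficients are asymptotic to $(2\pi)^{-1/2}e^{n+a}n^{k-3/2}$, so the radius of convergence is $1/e$. The probability generating function (pgf) of $p_k$ is $F_k(cz)/F_k(c)$, and $S(k,\theta,\lambda)=\lambda^{k-1}e^{-\theta}F_k(c)$. Comparing coefficients gives
\begin{align}
F_{k+1}(x)&=aF_k(x)+xF_k'(x),\label{idx}\\
\partial_aF_k(x;a)&=F_k(x;a)+(k-1-a)F_{k-1}(x;a),\label{ida}\\
F_k(x;a)&=aF_{k-1}(x;a)+xF_k(x;a+1).\label{ids}
\end{align}

Let $T(x)=\sum_{n\geq1}n^{n-1}x^n/n!$ be the tree function, the inverse of $t\mapsto te^{-t}$ at the origin. It extends holomorphically to $\Omega=\cc\setminus[1/e,\infty)$, and $F_0=e^{aT}/a$; see \cite{CGHJK}. The Borel distribution of parameter $\mu$ has pgf $G_\mu(z)=T(\mu e^{-\mu}z)/\mu$. We put
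$$\omega=-T(-1/e)=0.27846\ldots,\quad\text{ so that }\quad\omega e^{1+\omega}=1.$$
The next lemma is proved in the Appendix. All powers take their principal values.

\begin{lemma}\label{cont}
{\rm(a)} The function $F_k$ extends holomorphically to $\Omega$, and the extension is real analytic in $(x,a)$. Hence \eqref{idx}--\eqref{ids} hold on $\Omega$.

{\rm(b)} Let $k>a$ and $\nu=\lceil k-1-a\rceil$. For $x\in\Omega$ with $|x|>1/e$,
\begin{equation}\label{outer}
F_k(x)=\frac1\pi\int_0^\infty\Gamma(a+s)\,s^{k-1-a-s}\sin\big(\pi(a+s+1-k)\big)\,(-x)^{-a-s}\,ds.
\end{equation}
In particular $F_k$ has continuous boundary values on both sides of $(1/e,\infty)$. There are $C,\beta>0$ such that, uniformly as $|x|\to\infty$ in $\Omega$,
\begin{equation}\label{infty}
F_k(x)\sim(-1)^\nu C\,(-x)^{-a}(\log|x|)^{-\beta}.
\end{equation}

{\rm(c)} Let $k>\max\{a,1\}$. There is $C'>0$ such that, uniformly as $x\to1/e$ in $\Omega$,
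\begin{equation}\label{branch}
F_k(x)\sim C'(1-ex)^{1/2-k}.
\end{equation}
\end{lemma}

\section{Representations with Borel summands}

For $\rho>0$ put $\Phi_\rho(t)=F_k(\rho te^{-t})$. The substitution $t=\mu G_\mu(z)$ shows that the only power series $f$ with $f(G_\mu(z))=F_k(cz)/F_k(c)$ is
\begin{equation}\label{crit}
f(z)=\frac{\Phi_\rho(\mu z)}{F_k(c)},\quad\text{ where }\quad\rho=\frac{\lambda e^{-\lambda}}{\mu e^{-\mu}}.
\end{equation}
If the coefficients of $f$ are nonnegative, then Tonelli's theorem allows us to put $z=1$ in $f(G_\mu(z))$, and we get $f(1)=1$. Thus $p_k$ is a Borel$(\mu)$ compound if and only if $\Phi_\rho$ has nonnegative Taylor coefficients. In that case $f$ is the pgf of $N$.

\subsection{Summands of parameter $\lambda$}

Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$, and let $\Sigma_m=U_1+\cdots+U_m$. We write $(k)_m=k(k+1)\cdots(k+m-1)$, with $\Sigma_0=0$ and $(k)_0=1$.

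\begin{theorem}\label{rep}
The distribution $p_k$ is a Borel$(\lambda)$ compound if and only if $k\geq0$. In this case $N$ is distributed as the sum of a Poisson variable of mean $\theta$ and an independent variable $M_k$ with
\begin{equation}\label{Mk}
P\{M_k=m\}=\frac1{S(k,\theta,\lambda)}\,\frac{(k)_m}{m!}\,\lambda^m\,\Exp\big[(\theta+\lambda\Sigma_m)^{k-1}\big]\quad\text{ for }m\in\nat_0.
\end{equation}
\end{theorem}

\begin{remark}
The law of $N$ is unique. For $k\in\nat$ the theorem therefore describes the shifted Delaporte mixture of \cite{FKS} without a recursion. Note that $M_0=0$ and that $M_1$ is geometric.
\end{remark}

\begin{proof}[Proof of Theorem \ref{rep}]
For small $|t|$ absolute convergence gives
\begin{align*}
e^{-at}\Phi_1(t)&=\sum_{n=0}^\infty\frac{(n+a)^{n+k-1}}{n!}\,t^ne^{-(n+a)t}\\
&=\sum_{m=0}^\infty\frac{t^m}{m!}\sum_{n=0}^m\binom mn(-1)^{m-n}(n+a)^{m+k-1}.
\end{align*}
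The inner sum is the $m$-th forward difference of $\varphi(y)=y^{m+k-1}$ at $a$, which equals $\Exp[\varphi^{(m)}(a+\Sigma_m)]$. Hence
\begin{equation}\label{Phi1}
\Phi_1(t)=e^{at}\sum_{m=0}^\infty\frac{(k)_m}{m!}\,\Exp\big[(a+\Sigma_m)^{k-1}\big]\,t^m.
\end{equation}
The coefficients of the last series grow at most polynomially, so by analyticity \eqref{Phi1} holds on $[0,1)$. For $k\geq0$ they are nonnegative, and \eqref{crit} yields \eqref{Mk}.

Now let $k<0$. The coefficients of $F_k'$ are $o(e^nn^{-1/2})$, so $F_k'(x)=o((1-ex)^{-1/2})$ as $x\uparrow1/e$. Since $1-te^{1-t}\sim(1-t)^2/2$, we obtain
$$\Phi_1'(t)=(1-t)e^{-t}F_k'(te^{-t})\to0\quad\text{ as }t\uparrow1.$$
If the Taylor coefficients of $\Phi_1$ were nonnegative, we would have $\Phi_1'(t)\geq\Phi_1'(0)>0$ on $[0,1)$. This is a contradiction.
\end{proof}

\subsection{Summands of arbitrary parameter}

For $k<0$ a representation can be recovered by lowering the parameter of the summands.

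\begin{theorem}\label{mu}
There is $\mu_*=\mu_*(k,\theta,\lambda)\in(0,\lambda]$ such that $p_k$ is a Borel$(\mu)$ compound if and only if $0<\mu\leq\mu_*$. We have $\mu_*=\lambda$ for $k\geq0$ and $\mu_*<\lambda$ for $k<0$.
\end{theorem}

\begin{proof}
Let $J$ be the set of $\rho>0$ for which $\Phi_\rho$ has nonnegative coefficients. It is closed in $(0,\infty)$. By \eqref{crit} and Theorem \ref{rep} it suffices to show that $J=[\rho_*,\infty)$ for some finite $\rho_*\geq1$.

If $\rho<1$, then $\Phi_\rho$ is analytic and bounded on $[0,\infty)$. Were its coefficients nonnegative, it would be entire by Pringsheim's theorem, and $\Phi_\rho(t)\geq\Phi_\rho'(0)t$ would be unbounded. Hence $J\subset[1,\infty)$.

For $\sigma>1$ write $T(\sigma te^{-t})=t+w(t)$. Then $w=t(\sigma e^w-1)$. The coefficients of $\sigma e^w-1$, as a series in $w$, dominate those of $(\sigma-1)e^w$. By Lagrange inversion the coefficients of $w(t)$ therefore dominate those of $T((\sigma-1)t)$, and in particular they are nonnegative. Since $\Phi_{\rho\sigma}(t)=\Phi_\rho(t+w(t))$, we see that $\rho\in J$ implies $\rho\sigma\in J$.

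It remains to show that $J\neq\emptyset$ when $k<0$. The measure
$$\eta(ds)=\frac{s^{a-1}(-\log s)^{-k-1}}{\Gamma(-k)}\,ds$$
on $(0,1)$ has moments $(n+a)^k$. Thus $\Phi_\rho(t)=\int F_0(s\rho te^{-t})\,\eta(ds)$ for small $|t|$. For $m\geq1$ let $d_m(\sigma)$ be the coefficient of $t^m$ in $F_0(\sigma te^{-t})$. If $\sigma\geq1$, the domination above and $F_0=e^{aT}/a$ give
$$d_m(\sigma)\geq\frac{(m+a)^{m-1}}{m!}\,(\sigma-1)^m\geq(\sigma-1)^m.$$
If $0<\sigma<1$, then $|\sigma te^{-t}|<1/e$ for $|t|\leq1/4$, and Cauchy's estimate gives $|d_m(\sigma)|\leq4^me^a/a$. So for $\rho\geq2$ the coefficient of $t^m$ in $\Phi_\rho$ is at least
$$\eta\big([\tfrac12,1)\big)\,(\rho/2-1)^m-a^{k-1}e^a4^m.$$
For large $\rho$ this is positive for all $m\geq1$.
\end{proof}

\section{Infinite divisibility}

A distribution on $\nat_0$ with positive mass at $0$ is infinitely divisible if and only if it is compound Poisson; see \cite[Chapter II]{SvH}. Writing $\log F_k(x)=\sum_{n\geq0}b_nx^n$, we conclude that
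\begin{equation}\label{idcrit}
p_k\text{ is infinitely divisible}\iff b_n\geq0\text{ for all }n\in\nat.
\end{equation}
This condition depends only on $k$ and $a$. If it holds, then $b_n$ is at most the $n$-th coefficient of $F_k/F_k(0)$ for $n\in\nat$. The series for $\log F_k$ then converges for $|x|<1/e$, so $F_k$ has no zero in this disc.

For $k>1$ we define
\begin{equation}\label{ak}
a_k=\max\{a>0:\ F_k(-1/e;a)=0\}.
\end{equation}
Lemma \ref{mono} below shows that $a_k$ exists and lies in $(0,k-1)$.

\begin{theorem}\label{ID}
{\rm(a)} If $k\leq1$, then $p_k$ is infinitely divisible.

{\rm(b)} If $k\geq2$, then $p_k$ is infinitely divisible if and only if $\theta/\lambda\geq a_k$.

{\rm(c)} If $1<k<2$, then $\theta/\lambda\geq a_k$ is necessary and $\theta/\lambda\geq k-1$ is sufficient for infinite divisibility. If $1<k<3/2$ and $\theta/\lambda=a_k$, then $p_k$ is not infinitely divisible.
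\end{theorem}

For integers $k$ the threshold is a root of a polynomial. Define $P_1=1$ and
$$P_{k+1}(a,u)=(a+ku)P_k(a,u)+u(1+u)\,\partial_uP_k(a,u).$$

\begin{cor}\label{poly}
For an integer $k\geq2$, the distribution $p_k$ is infinitely divisible if and only if $\theta/\lambda$ is at least the largest real root of $a\mapsto P_k(a,-\omega/(1+\omega))$.
\end{cor}

\begin{proof}
With $u=T/(1-T)$ we have $xT'=u$ and $xu'=u(1+u)^2$. Induction based on \eqref{idx} gives $F_k=e^{aT}(1+u)^kP_k(a,u)$. Now put $x=-1/e$ and apply Theorem \ref{ID}(b).
\end{proof}

The first polynomials are $P_2=a+u$, $P_3=a^2+3ua+3u^2+u$ and
$$P_4=a^3+6ua^2+(15u^2+4u)a+15u^3+10u^2+u.$$
They give $a_2=\omega/(1+\omega)$ and the values quoted in the Introduction. We prove Theorem \ref{ID} at the end of Section 4.2.

\subsection{The range $a\geq k$, Poisson mixtures}

A generalized gamma convolution (GGC) is a law on $[0,\infty)$ with Laplace transform
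$$\psi(s)=\exp\Big(-\delta s-\int\log(1+s/t)\,U(dt)\Big),$$
where $\delta\geq0$ and $U$ is a measure on $(0,\infty)$. The class is closed under scaling and weak limits, and it contains every law with a hyperbolically completely monotone (HCM) density \cite[Chapters 3 and 5]{Bon92}. A Poisson mixture with a GGC mixing law is called a generalized negative binomial convolution (GNBC). Every GNBC is infinitely divisible.

We use the following result of Bosch and Simon \cite[Lemma 1]{BS}, which rests on Bondesson's product theorem \cite{Bon15}. Let $\mathbf G_a$ be a gamma variable of shape $a$ and unit scale, and let $\mathbf B_{\alpha_j,\beta_j}$ be beta variables, all independent. If $a<\min_j\alpha_j$, then $\mathbf G_a\mathbf B_{\alpha_1,\beta_1}\cdots\mathbf B_{\alpha_n,\beta_n}$ has an HCM density. Beta products similar to the one below occur in \cite{HSW}.

\begin{theorem}\label{GNBC}
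The distribution $p_k$ is a GNBC if and only if $\theta\geq k\lambda$. In this case $F_k>0$ on $(-\infty,1/e)$.
\end{theorem}

\begin{proof}
Let $r=a-k\geq0$. For $m\geq2$ the independent product
$$X_m=e\,\mathbf G_a\prod_{j=1}^{m-1}\mathbf B_{a+\frac jm,\ \frac{j+r}{m-1}-\frac jm}$$
has a GGC law. By the multiplication formula of Gauss, $\Exp[X_m^n]=D_m(n+a)/D_m(a)$, where for fixed $z>0$
$$D_m(z)=e^z\Big(1-\frac1m\Big)^{(m-1)z}\,\frac{m^{1+r-z}\,\Gamma(mz)}{\Gamma(mz-z+1+r)}\to z^{z-1-r}\quad\text{ as }m\to\infty.$$
The moments thus converge to $(n+a)^{n+k-1}/a^{k-1}$. Their exponential generating function $F_k/F_k(0)$ converges near $0$, so $X_m$ converges in law to a GGC variable $X$ with these moments. By analytic continuation,
$$F_k(x)=F_k(0)\,\Exp[e^{xX}]>0\quad\text{ for }x<1/e.$$
Since these exponential moments are finite, the measure $U$ of $X$ is carried by $[1/e,\infty)$. Therefore
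$$\frac{F_k(cz)}{F_k(c)}=\exp\Big(-\delta c(1-z)-\int\log\Big(1+\frac{c(1-z)}{t-c}\Big)\,U(dt)\Big).$$
This is the Laplace transform of a GGC evaluated at $1-z$, so $p_k$ is a GNBC.

Conversely, let $k>a$ and suppose that $p_k$ is a GNBC. By analytic continuation $\psi(s)=F_k(c(1-s))/F_k(c)$ is the Laplace transform of a GGC. Then $\log\psi(e^v)+av$ is concave in $v\in\rr$. By \eqref{infty} it equals $-\beta\log v+O(1)$ as $v\to\infty$. This is impossible, because a concave function which tends to $-\infty$ does so at least linearly.
\end{proof}

\subsection{The range $a<k$, zeros of the generating function}

For $y\geq0$ put $h_k(y)=y^aF_k(-y)$. By \eqref{idx},
\begin{equation}\label{hk}
yh_{k-1}'(y)=h_k(y)\quad\text{ and }\quad h_{k-1}(y)=\int_0^ys^{a-1}F_k(-s)\,ds\quad\text{ for }y>0.
\end{equation}

\begin{lemma}\label{factor}
Let $k>\max\{a,1\}$ and $\nu=\lceil k-1-a\rceil$. Then $F_k$ has exactly $\nu$ zeros in $\Omega$. They are simple and negative, say $-x_1,\ldots,-x_\nu$ with $0<x_1<\cdots<x_\nu$. Moreover
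\begin{equation}\label{product}
F_k(x)=F_k(0)\prod_{j=1}^\nu\Big(1+\frac x{x_j}\Big)\exp\Big(\int_{1/e}^\infty\frac{x\,\xi(y)}{y(y-x)}\,dy\Big)\quad\text{ for }x\in\Omega,
\end{equation}
where $\xi$ is continuous, $k-1<\xi<k$, and $\xi(y)\to k-\frac12$ as $y\downarrow1/e$.
\end{lemma}

\begin{proof}
On the upper side of the slit we have $(-x)^{-a-s}=y^{-a-s}e^{i\pi(a+s)}$. Hence \eqref{outer} gives, for $y>1/e$,
\begin{equation}\label{square}\begin{split}
&\Im\big(e^{-i\pi(k-1)}F_k(y+i0)\big)\\
&\quad=\frac1\pi\int_0^\infty\Gamma(a+s)\,s^{k-1-a-s}y^{-a-s}\sin^2\big(\pi(a+s+1-k)\big)\,ds>0.
\end{split}\end{equation}
By \eqref{infty}, \eqref{branch} and \eqref{square}, zeros of $F_k$ accumulate neither at the slit nor at infinity. Their number $n_0$, counted with multiplicity, is thus finite.

Take the branch of $\arg F_k$ which vanishes on $(0,1/e)$. Continue it over a small upper semicircle around $1/e$ and then along the upper side of the slit, and denote its value at $y+i0$ by $\pi\xi(y)$. By \eqref{branch}, $\xi(y)\to k-\frac12$ as $y\downarrow1/e$. By \eqref{square}, $\xi$ never takes the values $k-1$ and $k$. So $k-1<\xi<k$.

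Apply the argument principle to $\Omega\cap\{|x|<R\}$, with a small disc around $1/e$ removed. By symmetry the argument increases by $2\pi\xi(R)$ along the path around the slit from $R-i0$ to $R+i0$. By \eqref{infty} it changes by $-2\pi a+o(1)$ along the large circle. Consequently
$$n_0=\lim_{R\to\infty}\xi(R)-a\in[k-1-a,\,k-a].$$
Also by \eqref{infty}, the limit of $\xi$ is congruent to $a+\nu$ modulo $2$. Since $\nu$ lies in the same interval of length one, $n_0=\nu$.

For every real $j>a$ the function $h_j$ vanishes at $0$ and, by \eqref{infty}, at $\infty$. If $h_j$ has at least $i$ distinct positive zeros, then $h_{j+1}$ has at least $i+1$ by \eqref{hk} and Rolle's theorem. Starting from $j=k-\nu>a$, we find $\nu$ distinct positive zeros of $h_k$. They account for all zeros of $F_k$.

Finally, let $L$ be the holomorphic logarithm on $\Omega$ of $F_k(x)/\big(F_k(0)\prod_j(1+x/x_j)\big)$ with $L(0)=0$. Its jump across the slit is $2\pi i\,\xi(y)$. It is $O(\log|x|)$ at infinity and $O(|\log|1-ex||)$ at $1/e$. Cauchy's formula for $L(x)/x$ on the same contour yields \eqref{product} in the limit.
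\end{proof}

\begin{lemma}\label{gap}
If $\nu\geq2$ in Lemma \ref{factor}, then $x_1/x_2<a/(a+2)$.
\end{lemma}

\begin{proof}
Here $k-1>a+1$, so Lemma \ref{factor} applies to $F_{k-1}$. The $\nu-1$ simple zeros of $h_{k-1}$ divide $(0,\infty)$ into $\nu$ intervals. By Rolle's theorem each interval contains one $x_j$. Thus $x_2$ lies in the second interval, and $h_{k-1}(x_2)<0$.

By \eqref{product}, $F_k(-y)=(1-y/x_1)(1-y/x_2)E(y)$ with $E$ positive and decreasing on $[0,x_2]$. On this interval $(1-y/x_1)E(y)\geq(1-y/x_1)E(x_1)$. Hence \eqref{hk} gives
\begin{align*}
0>h_{k-1}(x_2)&\geq E(x_1)\int_0^{x_2}y^{a-1}\Big(1-\frac y{x_1}\Big)\Big(1-\frac y{x_2}\Big)\,dy\\
&=\frac{E(x_1)\,x_2^a}{a+1}\Big(\frac1a-\frac{x_2}{(a+2)x_1}\Big),
\end{align*}
which is the assertion.
\end{proof}

\begin{lemma}\label{mono}
Let $k>1$. The number $a_k$ in \eqref{ak} exists and lies in $(0,k-1)$. For $a<a_k$ the function $F_k$ has a zero in $(-1/e,0)$. For $a=a_k$ we have $x_1=1/e$. For $a>a_k$ we have $F_k>0$ on $[-1/e,0]$.
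\end{lemma}

\begin{proof}
For $a\geq k-1$ there are no negative zeros, by Lemma \ref{factor} and Theorem \ref{GNBC}. For $0<a<k-1$ the first zero $-x_1(a)$ exists and is simple. It depends smoothly on $a$ by the implicit function theorem, and \eqref{ida} gives
$$F_k'(-x_1)\,\frac{dx_1}{da}=(k-1-a)\,F_{k-1}(-x_1).$$
Since $F_k>0$ on $(-x_1,0]$, we have $F_k'(-x_1)>0$, and $F_{k-1}(-x_1)>0$ by \eqref{hk}. So $x_1$ is strictly increasing.

As $a\uparrow k-1$ we have $x_1\to\infty$, because a finite limit would give a zero of $F_k(\,\cdot\,;k-1)$. As $a\downarrow0$,
$$F_k(x;a)\to\sum_{n=1}^\infty\frac{n^{n+k-1}}{n!}\,x^n=x+O(x^2)\quad\text{ for }|x|<1/e.$$
The limit is negative for small $x<0$, so $x_1\to0$. Hence $x_1(a)=1/e$ has exactly one solution. This solution is $a_k$, and all assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ID}]
Theorem \ref{GNBC} gives infinite divisibility whenever $a\geq k$, and in particular for all $k\leq0$.

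Let $0<k\leq1$. The sequence $(k)_m/m!$ is log-convex in $m$. So is $\Exp[(a+\Sigma_m)^{k-1}]$, which is constant for $k=1$ and for $k<1$ equals
$$\frac1{\Gamma(1-k)}\int_0^\infty s^{-k}e^{-as}\Big(\frac{1-e^{-s}}s\Big)^m\,ds.$$
The distribution \eqref{Mk} is thus log-convex, and log-convex distributions on $\nat_0$ are infinitely divisible \cite[Chapter II]{SvH}. Hence $N$ in Theorem \ref{rep} is compound Poisson, and so is $Y_1+\cdots+Y_N$. This proves (a).

Let $k>1$. If $a<a_k$, then $F_k$ has a zero in $|x|<1/e$, so $p_k$ is not infinitely divisible. It remains to consider $a_k\leq a<k$, where all $x_j\geq1/e$. Expanding the logarithm of \eqref{product}, we get for $n\in\nat$
\begin{equation}\label{bn}
ne^{-n}b_n=ne^{-n}\int_{1/e}^\infty\frac{\xi(y)}{y^{n+1}}\,dy-\sum_{j=1}^\nu\frac{(-1)^n}{(ex_j)^n}>k-1-\sum_{j=1}^\nu\frac1{ex_j}.
\end{equation}
Suppose that $k\geq2$. If $\nu\leq1$, the last sum is at most $1\leq k-1$. If $\nu\geq2$, then $1/(ex_2)\leq x_1/x_2<a$ by Lemma \ref{gap}. The sum is then less than $\nu-1+a$, which is less than $k-1$ because $\nu<k-a$. In both cases all $b_n$ with $n\in\nat$ are positive, and (b) follows from \eqref{idcrit}.

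Suppose that $1<k<2$. If $a\geq k-1$, then $\nu=0$ and \eqref{bn} gives $b_n>0$. If $a=a_k$, then $\nu=1$ and $x_1=1/e$. The probability measures $ne^{-n}y^{-n-1}dy$ on $(1/e,\infty)$ concentrate at $1/e$, so $ne^{-n}b_n\to k-\frac32$ along even $n$. This proves (c).
\end{proof}

\begin{remark}
Part (b) cannot be obtained by showing that $N$ is infinitely divisible. For $k=2$, by \eqref{Phi1}, the pgf of $N$ is proportional to $e^{\theta z}(a+(1-a)\lambda z)(1-\lambda z)^{-3}$. It has a zero inside its disc of convergence when $a<\frac12$. So for $a_2\leq a<\frac12$ the total number of claims is infinitely divisible, although the number of initial claims is not.
\end{remark}

\begin{remark}
For $k\in\nat$ the value $\theta=0$ is also allowed in \cite{FKS}. Then $p_1$ is compound geometric. For $k\geq2$, formula \eqref{pk} shows that $p_k$ is the distribution with $\theta=\lambda$ shifted by one. Rolle's theorem for $h_k$ on $[0,1/e]$ at $a=a_k$, together with Lemma \ref{mono}, gives $a_k<a_{k+1}$. Since $a_3<1<a_4$, for $\theta=0$ and $k\in\nat$ the distribution $p_k$ is infinitely divisible as a law on $\rr$ exactly when $k\leq3$.
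\end{remark}

\subsection{Size of the threshold}

\begin{theorem}\label{size}
For every $k>1$ we have $a_k<(k-1)/(1+\omega)$. As $k\to\infty$,
$$a_k=\frac k{1+\omega}+O(k^{1/3}),\quad\text{ where }\quad\frac1{1+\omega}=0.78218\ldots.$$
\end{theorem}

The proof adapts the comparison argument behind the classical $1/e$ criterion for oscillation of delay differential equations; see \cite{GL}.

\begin{proof}
Put $\kappa=k-1$, $\alpha=\kappa/(1+\omega)$ and $g(a)=a^{-\kappa}F_k(-1/e;a)$. Eliminating $F_{k-1}$ from \eqref{ida} and \eqref{ids} gives
$$g'(a)=e^{-1}q(a)\,g(a+1),\quad\text{ where }\quad q(a)=\Big(\frac\kappa a-1\Big)\Big(1+\frac1a\Big)^\kappa.$$
On $(a_k,\infty)$ we have $g>0$, and $\ell=g'/g$ satisfies
\begin{equation}\label{ell}
\ell(a)=q(a)\exp\Big(\int_a^{a+1}\ell(s)\,ds-1\Big).
\end{equation}
Thus $\ell>0$ on $(a_k,\kappa)$ and $\ell\leq0$ on $[\kappa,\infty)$. As $g(a_k)=0$, the function $\ell$ is unbounded near $a_k$. So there is a largest $a'\in(a_k,\kappa)$ with $\ell(a')=1$, and \eqref{ell} gives $q(a')\geq1$. For $\alpha\leq a<\kappa$, however,
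$$q(a)<(\kappa/a-1)e^{\kappa/a}\leq\omega e^{1+\omega}=1.$$
Hence $a_k<a'<\alpha$.

For the lower bound let $k$ be large, and put $\varepsilon=\kappa^{-1/3}$, $b=\alpha-1/\varepsilon$ and
$$A=\frac\varepsilon{\sin\varepsilon}\,e^{1-\varepsilon\cot\varepsilon}=\exp\big(\varepsilon^2/2+O(\varepsilon^4)\big).$$
From $\kappa/b\geq1+\omega+\varepsilon^2$ we get $\log q(b)\geq\varepsilon^2-O(\varepsilon^3)$. Since $q$ decreases on $(0,\kappa)$, we have $q>A$ on $(0,b]$.

The function $\gamma(a)=e^{a\varepsilon\cot\varepsilon}\sin(\varepsilon(b-a))$ solves $\gamma'(a)=e^{-1}A\gamma(a+1)$ and is positive on $(b-\pi/\varepsilon,b)$. Its logarithmic derivative
$$\ell_0(a)=\varepsilon\cot\varepsilon-\varepsilon\cot(\varepsilon(b-a))$$
therefore satisfies \eqref{ell}, with $A$ in place of $q(a)$, on $I=(b-\pi/\varepsilon,b-1)$. Moreover $\ell_0\leq0$ on $[b-1,b)$, and $\ell_0\to\infty$ at the left endpoint of $I$.

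Suppose that $a_k<b-\pi/\varepsilon$. Then $\ell$ is continuous and positive on $[b-\pi/\varepsilon,b]$, so there is a largest $a\in I$ with $\ell(a)=\ell_0(a)$. We have $\ell>\ell_0$ on $(a,a+1]$ and $q(a)>A$. Now \eqref{ell} gives $\ell(a)>\ell_0(a)$, a contradiction. Hence $a_k\geq\alpha-(1+\pi)\kappa^{1/3}$.
\end{proof}

\subsection{Overview of the results}

Table 1 summarizes Theorems \ref{mu}, \ref{ID} and \ref{GNBC}. All conditions in it are necessary and sufficient, except those for infinite divisibility when $1<k<2$. We have not determined the exact boundary in that range. By Theorem \ref{ID}(c) the criterion $a\geq a_k$ fails for $1<k<\frac32$, and we do not know whether it holds for $\frac32\leq k<2$.

\begin{table}[ht]
\begin{tabular}{|c|c|c|c|}\hline
$k$ & Borel$(\mu)$ compound & infinitely divisible & GNBC\\ \hline\hline
$k<0$ & $\mu\leq\mu_*$, with $0<\mu_*<\lambda$ & always & always\\ \hline
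$0\leq k\leq1$ & $\mu\leq\lambda$ & always & $a\geq k$\\ \hline
$1<k<2$ & $\mu\leq\lambda$ & if $a\geq k-1$, & $a\geq k$\\
 & & only if $a\geq a_k$ & \\ \hline
$k\geq2$ & $\mu\leq\lambda$ & $a\geq a_k$ & $a\geq k$\\ \hline
\end{tabular}
\vspace*{1ex}
\caption{\small Properties of $p_k$ for $\theta>0$, $\lambda\in(0,1)$ and $a=\theta/\lambda$.}
\end{table}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}

We derive Lemma \ref{cont} from a Mellin--Barnes integral with kernel
$$K(z)=\Gamma(a-z)\,z^{z+k-1-a}\quad\text{ for }z\notin(-\infty,0].$$
By Stirling's formula, as $|z|\to\infty$ with $\pi/4\leq\arg z\leq\pi$,
\begin{equation}\label{stir}
K(z)=i\sqrt{2\pi}\,z^{k-3/2}e^{z+i\pi(z-a)}\big(1+O(1/|z|)\big).
\end{equation}
Using symmetry, and the reflection formula in the right half-plane, we also obtain
\begin{equation}\label{bound}
|K(z)|=O\big(|z|^{k-3/2}e^{\Re z-\pi|\Im z|}\big)
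\end{equation}
for large $|z|$ at distance at least $\frac12$ from the poles $a+\nat_0$.

\begin{proof}[Proof of Lemma \ref{cont}]
(a) Fix $0<\sigma<a$ and consider
\begin{equation}\label{MB}
\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}K(z)\,(-x)^{z-a}\,dz.
\end{equation}
By Stirling's formula the integral converges locally uniformly for $x\in\cc\setminus[0,\infty)$ and complex $a$ with $\Re a>\sigma$. So it is holomorphic in both variables. For $-1/e<x<0$ close the contour to the right along $|z|=a+n+\frac12$. By \eqref{bound} the contribution of the arc tends to $0$ as $n\to\infty$. The residue of the integrand at $a+n$ is $-(n+a)^{n+k-1}x^n/n!$, and the contour runs clockwise. Hence \eqref{MB} equals $F_k(x)$. Together with the power series this gives the continuation to $\Omega$.

(b) For $x<-1/e$ the bound \eqref{bound} allows us to fold the contour to the left, onto the two sides of $(-\infty,0]$. A small circle around $0$ contributes nothing in the limit, since $k>a$. Inserting $z=se^{\mp i\pi}$ on the lower and upper side gives \eqref{outer}. As $\Gamma(a+s)s^{k-1-a-s}=O(s^{k-3/2}e^{-s})$ for large $s$, the integral in \eqref{outer} converges locally uniformly for $|x|>1/e$ and $|\arg(-x)|\leq\pi$. So the formula extends as stated.

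Write the integrand of \eqref{outer} as $\varphi(s)(-x)^{-a-s}$, and note that $a+1-k\in[-\nu,1-\nu)$. Put $\beta=k-a+1$ if $a+1-k=-\nu$, and $\beta=k-a$ otherwise. Then $\varphi(s)\sim(-1)^\nu C_0s^{\beta-1}$ as $s\downarrow0$ for some $C_0>0$, and $s^{1-\beta}\varphi(s)$ is bounded on $(0,\infty)$. The substitution $s=t/\log|x|$ and dominated convergence give \eqref{infty}, uniformly in $|\arg(-x)|\leq\pi$.

(c) By symmetry and continuity it suffices to consider $x=e^{v-1}$ with $v\to0$ and $0<\arg v<\pi$, so that $-x=e^{v-1-i\pi}$. Since $k>a$, we may take $\sigma=0$ in \eqref{MB}. By \eqref{bound} the lower half of the contour contributes $O(1)$. For $\pi/4\leq\arg z\leq3\pi/4$ and $|z|\geq1$, the integrand equals
$$i\sqrt{2\pi}\,e^{a(1-v)}z^{k-3/2}e^{vz}\big(1+O(1/|z|)\big)$$
by \eqref{stir}. Rotate the upper half of the contour to the ray $\arg z=\frac{3\pi}4-\frac12\arg v$. This is allowed because $\Re(vz)<0$ throughout the rotation. On the new ray $\Re(vz)\leq-|vz|/\sqrt2$. We obtain, uniformly in $\arg v$,
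$$F_k(x)=\frac{e^{a(1-v)}}{\sqrt{2\pi}}\,\Gamma(k-\tfrac12)\,(-v)^{1/2-k}+O\Big(1+\int_1^\infty s^{k-5/2}e^{-|v|s/\sqrt2}\,ds\Big).$$
The error is $o(|v|^{1/2-k})$ because $k>1$. Since $-v\sim1-ex$, this proves \eqref{branch}.
\end{proof}

\end{document}
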